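# Retroactive Scheduling of Multicast and Unicast Services: Two Asymptotic Capacity Theorems for Limited Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** When fading is independent from slot to slot, an acknowledgement (ACK) says nothing about future channels, so it appears to offer no multiuser diversity gain. We determine what such feedback is worth in two regimes. The model is a single-antenna Gaussian downlink with unicast and multicast flows, independent finite-state block fading, long slots, and power at most $P$ in each slot. The users share a feedback budget of $f$ nats per slot.

First, suppose that all gains are positive and that many high-rate unicast users have a fading law $p$ that stochastically dominates the law of every user. For every $f>0$, the largest total throughput approaches $\log P+\max\{\mathbb E_q\log h: D(q\|p)\le f\}$ as the number and rates of these users grow, which requires high SNR. One ACK per coded message attains this value. No code exceeds it in this limit, even if users can report their future channels.

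Second, for two flows with identically distributed users, at least one flow being unicast, we find the first-order throughput gain as $f\to0$, at every SNR. It is an explicit constant times $\sqrt f$. Both converses allow arbitrary coding and interactive feedback.

## I. Introduction

A base station obtains multiuser diversity gain by serving users when their channels are strong. This requires feedback, and the uplink can carry only a little of it. Sun, Koksal, Kim and Shroff [1] asked how a downlink with unicast and multicast services can make the best use of scarce feedback. They combined rateless codes and infrequent ACKs with a scheduler that serves one flow per slot. Their throughput approaches that of infinitely long codes under the same kind of scheduling.

If the users are statistically identical and report no channel state information (CSI), this benchmark is time sharing of the single-user ergodic capacity. The ACKs are used to approach it, and contribute no diversity gain. This leaves a more basic question: *what is the largest throughput that any scheme can obtain from $f$ nats of feedback per slot?*

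Our answer rests on a way to choose the recipient of a packet *after* the packet has been sent. The base station XORs one data chunk from each of several flows and sends the sum at low power. Feedback then identifies a user who received the sum well. The base station multicasts every chunk except that user's, and the earlier packet becomes a private transmission to that user. The multicast is not overhead, because it consists of data that had to be delivered anyway. We call this *retroactive scheduling*.

Proving optimality is difficult for two reasons. Feedback may depend on the messages and the noise, and may describe many slots jointly. Also, outer bounds that let receivers pool their observations give away a gain that does not vanish with $f$.

All results concern independent finite-state fading, a per-slot power limit, and the limit of long slots. Our contributions are as follows.

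- We bound the total throughput for every $f$, every SNR and any number of users and groups, in terms of a law $p$ that dominates every user's fading law. With positive gains, the bound is asymptotically tight when many unicast users with law $p$ have high rates (Theorem 1). In this regime, outdated ACKs are worth as much per bit as advance CSI.
- For two flows with identically distributed users, at least one flow being unicast, we determine the gain to first order as $f\to0$, at every SNR and for every traffic mix (Theorem 2). Feedback from one unicast user suffices, and the multicast users may stay silent.
- For any number of identically distributed users, with at least two flows and at least one unicast flow, we determine the first-order gain in total throughput within a factor $2\sqrt2$ (Corollary 2).

These are capacity results for backlogged flows. The schemes code over long epochs, and we make no claim about delay.

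## II. Related Work

Multiuser diversity with current CSI goes back to Knopp and Humblet [2], and much of the gain survives one-bit quantization of current CSI [3]. Scheduling from ARQ feedback, as in [4], relies on channel memory, which our model lacks.

Outdated feedback can enlarge the capacity region of a memoryless broadcast channel [5]. Capacity results for erasure channels are known with complete state feedback from all users [6], [7], or from one of two users [8]. Outdated CSI increases the degrees of freedom of multi-antenna downlinks [9], and the high-SNR sum capacity of the two-user Gaussian channel with perfect output feedback is known [10]. These results do not limit the feedback rate.

Under a rate limit, Wu and Wigger [11] proved strict gains for a large class of channels, and Vahid [12] gave outer bounds for erasure channels. We know of no earlier matching bounds for fading downlinks with rate-limited outdated feedback. An infinite slope at zero rate occurs in the different problem of encoder cooperation [13].

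Several of our tools are borrowed. XORing packets before anyone has overheard them is the premixing operation of network coding [14]. Releasing all terms of a sum but one is also used in coded caching [15]. Our converses use channel enhancement in the manner of Tse and Yates [16], Marton's sequential coupling [17], and the entropy continuity argument of Polyanskiy and Wu [18]. The two-flow converse also uses Kaspi's conditioning in opposite time directions [19], bi-martingales [20], and Bergmans' entropy power argument [21].

## III. System Model

A base station serves $N$ users, partitioned into the audiences of the flows $s\in\mathcal S$. A flow is unicast if its audience is one user, and multicast otherwise. A slot contains $K$ complex symbols. In slot $t$, user $k$ observes its gain $h_{k,t}$ and

$$Y_{k,t}=\sqrt{h_{k,t}}\,X_t+Z_{k,t},\qquad \|X_t\|^2\le KP,$$

where $Z_{k,t}\sim\mathcal{CN}(0,I_K)$. The gain $h_{k,t}$ has law $p_k$ on a finite set $\mathcal H=\{\gamma_1<\dots<\gamma_\ell\}\subset[0,\infty)$. All gains and noises are independent, and the laws are known. Logarithms are natural, and $I_{\max}=\log(1+\gamma_\ell P)$.

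Between slots, users append symbols from a finite alphabet to a feedback transcript $T$ of bounded length. The transcript so far determines who speaks next and when the next slot starts. A symbol may depend on that transcript, the speaker's past observations, and its private randomness. Everyone hears the transcript. Echoing it on the downlink would have negligible cost for large $K$.

A code over $n$ slots carries independent uniform messages $M=(M_s)$, where $M_s$ has $nKR_s$ nats. The input $X_t$ is a function of $M$ and the transcript so far. Each user decodes its flow's message from its observations and $T$. The feedback constraint is

$$H(T)\le nf .$$

Thus $f$ is the total feedback of all users per *slot*, while $R_s$ is measured per *symbol*.

A rate vector is *achievable* if it is the limit of the rates of such codes with $K\to\infty$ and vanishing error probability. This long-slot limit corresponds to the mutual information accumulation model of [1]. For a traffic mix $\mathbf x$, that is, a probability vector on $\mathcal S$, define

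$$\lambda^*(\mathbf x,f)=\sup\{\lambda:\lambda\mathbf x\text{ is achievable}\}.$$

One of our bounds also covers *clairvoyant* users, who know all their own gains in advance and may speak before the first slot. This includes any perfect or imperfect report of current CSI that fits the budget.

## IV. Retroactive Scheduling

### A. Transmission Procedure

Group the slots into *frames* of $B$ slots, and the frames into *epochs* of $m$ frames. The signal is a superposition of two layers. The lower layer has power $P'\in[0,P]$, and the upper layer has power $P-P'$. The value of $P'$ is drawn independently for each frame from a finitely supported law, as part of the code design.

Fix a set $\mathcal A$ of flows and a code rate $\rho=\rho(P')\ge0$. Every user decodes and subtracts the upper layer. User $k$ then collects from the lower layer of a frame the mutual information

$$J_k=\frac1B\sum_{t\in\text{frame}}\log(1+h_{k,t}P')$$

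per symbol. Each epoch handles $mBKR_s$ new nats of flow $s$ as follows.

**Retroactive Scheduling (RS)**

- **Mixing:** For each frame, take a new chunk of $BK\rho$ nats from every flow in $\mathcal A$. Encode the XOR of the chunks in the lower layer.
- **Ownership:** After the epoch, use the feedback to assign each frame an owner in $\mathcal A$.
- **Release:** In the upper layer of the next epoch, send all the data of this epoch except the owner's chunk of each frame. For each $s\in\mathcal A$, also send one hash of all its omitted chunks.

The hash supplies whatever information the owner did not collect from its frames.

### B. Throughput Region

An *ownership rule* is a feedback protocol, for each $m$, that depends only on the gains and powers of the epoch and has at most $e^{mBf}$ possible transcripts. It has *credits* $(r_s)_{s\in\mathcal A}$ if, for every $\delta>0$, every $s\in\mathcal A$ and every user $k$ of flow $s$,

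$$\frac1m\sum_{\text{frames owned by }s}\min\{J_k,\rho\}\ge r_s-\delta \tag{1}$$

with probability tending to one as $m\to\infty$. Let

$$C_0=\min_k\mathbb E\log\frac{1+h_kP}{1+h_kP'} .$$

**Lemma 1.** *Given an ownership rule with credits $(r_s)$, RS achieves every rate vector satisfying*

$$R_s>\mathbb E\rho\quad(s\in\mathcal A),\qquad \sum_{s\in\mathcal S}R_s<C_0+\sum_{s\in\mathcal A}r_s .$$

The proof is in Appendix A. The second condition counts each frame as if it had been addressed to its owner from the start. The price of deciding late is the first condition: every candidate flow must have enough traffic to put a chunk in every frame.

## V. Networks with Many Unicast Users

### A. The First-ACK Rule

Let $\mathcal A$ consist of $U\le e^{Bf}$ unicast flows. For each frame, their users are polled in a fixed order. The first one with $J_k\ge\rho$ sends an ACK and owns the frame. If there is none, the last user owns it.

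As in [1], an ACK means that enough mutual information has accumulated to decode. There is at most one ACK per frame, and we charge $\log U$ nats for the identity of its sender.

### B. Throughput Region

For a law $p$ on $\mathcal H$ and $f>0$, define

$$\Gamma_P(f)=\max_{q:\,D(q\|p)\le f}\mathbb E_q\log(1+hP),\qquad \Gamma(f)=\max_{q:\,D(q\|p)\le f}\mathbb E_q\log h,$$

where the second definition requires $\gamma_1>0$.

**Theorem 1.**

*(a) Suppose that $p$ stochastically dominates every $p_k$. Then every achievable rate vector satisfies*

$$\sum_sR_s\le\Gamma_P(f),$$

*even with clairvoyant users. If $\gamma_1>0$, then $\Gamma_P(f)\le\log(P+1/\gamma_1)+\Gamma(f)$.*

*(b) Suppose that $\gamma_1>0$. For every $\varepsilon>0$ there is a number $L=L(\mathcal H,p,f,\varepsilon)$ with the following property. If a rate vector gives rate at least $L$ to each of at least $L$ unicast users with law $p$, and*

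$$\sum_sR_s\le\log P+\Gamma(f)-\varepsilon,$$

*then RS with the first-ACK rule achieves it.*

Under both hypotheses, consider any mix that gives a positive share to at least $L$ such users. For all large $P$,

$$|\lambda^*(\mathbf x,f)-\log P-\Gamma(f)|\le\varepsilon .$$

The limit does not depend on the number of multicast groups, their sizes, or their share of the traffic. The result is asymptotic, and we have not tried to make $L$ small.

The proof is in Appendix C, and we outline it here. Among $e^{Bf}$ users, one is likely to see a frame with any prescribed empirical law $q$ satisfying $D(q\|p)<f$. This gives (b).

For (a), conditioning on the messages and transcript changes the users' channel laws by a total divergence of at most $f$ per slot. We couple these conditional laws monotonically and build one receiver that is at least as strong as every user. A correlation inequality shows that dividing the divergence among users is never better than concentrating it on one.

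With complete but outdated CSI, the requirement of many users can be dropped.

**Corollary 1.** *Suppose that all flows are unicast, $\gamma_1>0$, and $f\ge N\log\ell$. For arbitrary laws $p_k$ and any mix with positive shares,*

$$\lim_{P\to\infty}\,[\lambda^*(\mathbf x,f)-\log P]=\mathbb E\max_k\log h_k .$$

This is the high-SNR throughput of always serving the best user with perfect current CSI.

## VI. Throughput Enhancement by Infrequent Feedback

We now fix the SNR and let $f\to0$. All users have the same law $p$, which is not a point mass. Zero gains are allowed.

### A. The Usable Variance

Let $C(P')$ and $V(P')$ be the mean and variance of $\log(1+hP')$ under $p$. Write $C=C(P)$ and $V=V(P)$. Without feedback, the total throughput is $C$. Define

$$\mathcal V(r)=\max\{\mathbb E V(P'):\ P'\text{ random in }[0,P],\ \mathbb EC(P')\le r\}.$$

This is the largest variance available in a lower layer of mean rate at most $r$. The function $\mathcal V$ is concave, nondecreasing and continuous. By Carathéodory's theorem, a finitely supported $P'$ attains the maximum.

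### B. Throughput Region

**Theorem 2.** *Suppose that there are two flows and that all users have the same nondegenerate law $p$.*

*(a) There is a constant $c=c(p,P)$ such that, for $0<f\le1$, every achievable pair satisfies*

$$R_1+R_2\le C+\sqrt{\tfrac12 f\,\mathcal V(\min\{R_1,R_2\})}+cf^{2/3}.$$

*(b) If at least one flow is unicast and $x=\min\{x_1,x_2\}>0$, then, as $f\to0$,*

$$\lambda^*(\mathbf x,f)=C+\sqrt{\tfrac12 f\,\mathcal V(xC)}+o(\sqrt f).$$

*This is attained with feedback from one unicast user only.*

The proof is in Appendix D. The main task is to obtain the exact constant in the converse. We bound the gain by the amount by which one user can know more than the other about a message. The feedback budget limits the difference between their conditional gain laws. Causality makes the signed effect of that difference average to zero, so only half of its absolute value is useful. The entropy power inequality then shows that a Gaussian lower layer has the largest variance for its mean rate.

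**Corollary 2.** *Suppose that all users have the same nondegenerate law, there are at least two flows, and at least one is unicast. The largest total throughput over all mixes lies between*

$$C+\tfrac12\sqrt{Vf}-o(\sqrt f)\qquad\text{and}\qquad C+\sqrt{2Vf}+O(f).$$

*The error terms do not depend on the number of users or flows.*

Plain one-bit ACKs already give the order $\sqrt f$ in Theorem 2(b). Use $P'=P$ and $\rho=C+\sqrt{V/B}$ in a fraction $\tau\in(0,x)$ of the frames, and $P'=\rho=0$ in the rest. Let the unicast user own the frames it acknowledges, and let the other flow own the rest. By Lemma 1 and the central limit theorem, the total throughput is $C+(\kappa+o(1))\tau\sqrt{V/B}$, where, for a standard normal $G$,

$$\kappa=\Pr(G\ge1)-\Pr(G<1)\,\mathbb E(G-1)^+\approx0.089 .$$

One ACK bit every $B$ slots therefore lifts the throughput *above* the time-sharing benchmark by order $B^{-1/2}$.

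## VII. Numerical Evaluation

Let $h$ equal $1$ or $16$ with equal probability. Then $\Gamma(f)-\mathbb E_p\log h$ equals $4(a-\frac12)$ bits, where $a\ge\frac12$ and one minus the binary entropy of $a$ is the feedback rate in bits. The table evaluates this limit from Theorem 1. It is not a simulation.

| Total feedback (bits per slot) | 0.001 | 0.01 | 0.1 | 1 |
|---|---|---|---|---|
| Throughput gain (bits per symbol) | 0.074 | 0.235 | 0.736 | 2 |

For small $f$ this gain is about $\sqrt{2f\operatorname{Var}(\log h)}$ nats. Since $\mathcal V(xC)\to\operatorname{Var}(\log h)$ as $P\to\infty$, Theorem 2 shows that two flows already obtain half of it to first order.

## VIII. Conclusion

Retroactive scheduling turns outdated ACKs into multiuser diversity gain without channel memory. For finite-state fading with long slots, it is asymptotically optimal in two regimes: many high-rate unicast users with a dominant law and positive gains, and two statistically identical flows, one of them unicast, with little feedback. At finite SNR, the capacity at intermediate feedback rates and the exact first-order constant for three or more flows remain open.

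## Appendix A: Proof of Lemma 1

Fix a small $\delta>0$. Use $E$ data epochs and one final epoch for the last release. We take $m$ large and then let $K\to\infty$.

Draw independent Gaussian codebooks for the lower layer of each frame and the upper layer of each epoch. Use uniformly random hash functions. Scale all codebook variances by $e^{-\delta/2}$. Every slot then meets the power limit with probability tending to one, and each mutual information below falls by at most $\delta/2$. If a step of RS cannot be carried out, the base station sends zero and we count an error.

Call an epoch *good* if:

1. the chunks fit, meaning $\sum_{\text{frames}}\rho\le mR_s$ for all $s\in\mathcal A$;
2. inequality (1) holds for all relevant users;
3. each user's empirical mean of $\log\frac{1+hP}{1+hP'}$ is at least $C_0-\delta$.

All epochs are good with probability tending to one as $m\to\infty$. Condition on one of the finitely many realizations of gains and powers for which they are.

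Write $\sum^{(s)}$ for a sum over the frames owned by $s$. Give the hash of flow $s$ the length

$$BK\Big(\sum\nolimits^{(s)}\rho-mr_s+4m\delta\Big),$$

which is positive by (1). Up to rounding, the release then has rate

$$\sum_sR_s-\sum_{s\in\mathcal A}r_s+4|\mathcal A|\delta .$$

This is below $C_0-2\delta$ for small $\delta$. Averaged over its codebooks, the lower layer is independent Gaussian noise. By condition 3 and the coding theorem for parallel Gaussian channels, every user decodes the upper layer with probability tending to one.

Consider a user $k$ of flow $s\in\mathcal A$ and a frame owned by $s$. After subtracting the upper layer, the user lists the lower-layer codewords whose information density with its signal exceeds $BK(J_k-\delta)$. The true codeword is listed with probability tending to one. Each other codeword is listed with probability at most $e^{-BK(J_k-\delta)}$. By Markov's inequality, the list has at most

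$$\exp\big(BK[(\rho-J_k)^++2\delta]\big)$$

entries with probability tending to one. The release reveals all other chunks of the frame, so this is a list of candidates for the user's own chunk.

Since $(\rho-J_k)^+=\rho-\min\{J_k,\rho\}$, inequality (1) bounds the product of the list sizes by

$$\exp\Big(BK\Big[\sum\nolimits^{(s)}\rho-mr_s+3m\delta\Big]\Big).$$

A false combination matches the hash with probability at most $e^{-mBK\delta}$. Hence every user recovers all its data with high probability.

Fix a realization of the random code with small error probability. It has at most $e^{nf}$ transcripts and rates $R_sE/(E+1)$. Letting $E\to\infty$ completes the proof. ∎

## Appendix B: Two Lemmas for the Converses

Fix the network, $P$ and $f$, and consider a sequence of codes with $K\to\infty$ and vanishing error probability. Both lemmas also hold for clairvoyant users. Let $\omega_k$ comprise all gains, noises and private randomness of user $k$.

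**Lemma 2.** *Given $M$ and any prefix of $T$, the variables $\omega_1,\dots,\omega_N$ are independent. The next feedback symbol changes only the conditional law of its speaker's $\omega_k$. Moreover,*

$$\sum_k\mathbb E\,D\big(\mathrm{law}(\omega_k\mid M,T)\,\big\|\,\mathrm{law}(\omega_k)\big)\le nf. \tag{2}$$

*Proof.* Fix the messages and a prefix. They determine all inputs sent before the end of the prefix. Let $A_k$ be the event that user $k$, facing those inputs and hearing that prefix, would produce its own symbols in it. This event depends only on $\omega_k$, and the prefix occurs exactly on $\bigcap_kA_k$. This proves the first two claims.

For the full transcript, the $k$th divergence is $-\log\Pr(A_k)$. The divergences therefore sum to $-\log\Pr(T\mid M)$, whose mean is $H(T\mid M)\le nf$. ∎

For a random gain sequence $g$, let $Y[g]=(\sqrt{g_t}X_t+\tilde Z_t)_{t\le n}$. Here $X^n$ is the input of the original system, and $\tilde Z$ is new standard complex Gaussian noise, independent of everything else.

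**Lemma 3.** *If user $k$ belongs to flow $s$, then*

$$nKR_s\le I(M_s;T,h_k^n,Y[h_k])+o(nK).$$

*Proof.* We follow the method of [18]. Let $F=(\sqrt{h_{k,t}}X_t)_{t\le n}$. It is a function of $(M,T,h_k^n)$, and $\|F\|\le b:=\sqrt{nK\gamma_\ell P}$. Write $Y=F+Z$ for the true output and $\tilde Y=F+\tilde Z$.

By (2) and the chain rule, the conditional law of $Z$ given $(M,T,h_k^n)$ has mean divergence at most $nf$ from the standard complex Gaussian. Talagrand's inequality [22] states that a law at divergence $D$ from this Gaussian can be coupled with it at mean squared distance at most $D$. For the purpose of comparing expectations, we may therefore couple the noises so that $\mathbb E\|Z-\tilde Z\|^2\le nf$.

Let $\Xi$ be either $(T,h_k^n)$ or $(M_s,T,h_k^n)$, and let $\pi_\Xi$ be the conditional density of $\tilde Y$. Then

$$\|\nabla\log\pi_\Xi(y)\|=2\big\|y-\mathbb E[F\mid\tilde Y=y,\Xi]\big\|\le2(\|y\|+b).$$

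Integrating along the segment from $Y$ to $\tilde Y$ and applying Cauchy–Schwarz gives

$$|\mathbb E\log\pi_\Xi(Y)-\mathbb E\log\pi_\Xi(\tilde Y)|\le2\,\mathbb E\big[(\|Z\|+\|\tilde Z\|+2b)\|Z-\tilde Z\|\big]=O(n\sqrt K).$$

The conditional differential entropy of $Y$ given $\Xi$ equals $-\mathbb E\log\pi_\Xi(Y)$ minus a mean divergence. That divergence lies in $[0,nf]$ by data processing. Thus the conditional entropies of $Y$ and $\tilde Y$ differ by $O(n\sqrt K)$ for both choices of $\Xi$. It follows that

$$I(M_s;T,h_k^n,Y)\le I(M_s;T,h_k^n,\tilde Y)+O(n\sqrt K).$$

Fano's inequality finishes the proof. ∎

## Appendix C: Proofs of Theorem 1 and Corollary 1

### A. Proof of Theorem 1(a)

Let $h'_1,\dots,h'_N$ be any gain sequences such that $(M,T,h'_k)$ has the law of $(M,T,h_k^n)$ for each $k$. Put $g_t=\max_kh'_{k,t}$ and $\Omega=(T,h'_1,\dots,h'_N)$. Then $H(\Omega)\le n(f+N\log\ell)=o(nK)$.

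From $(\Omega,Y[g])$ one can simulate each $Y[h'_k]$ by scaling and adding noise. Lemma 3 and the independence of the messages give

$$nK\sum_sR_s\le\sum_sI(M_s;\Omega,Y[g])+o(nK)\le I(M;Y[g]\mid\Omega)+o(nK).$$

The Gaussian entropy bound and the power limit now yield

$$\sum_sR_s\le\frac1n\sum_t\mathbb E\log(1+g_tP)+o(1). \tag{3}$$

We choose the sequences as follows. Let $\xi_1,\dots,\xi_n$ be independent uniform variables on $[0,1]$, independent of $(M,T)$. Let $q_{k,t}$ be the conditional law of $h_{k,t}$ given $(M,T,h_k^{t-1})$, evaluated at the already constructed past of $h'_k$. Set $h'_{k,t}$ equal to the $\xi_t$-quantile of $q_{k,t}$, using the same $\xi_t$ for all users.

Each sequence has the required law. By (2) and the chain rule,

$$\sum_{k,t}\mathbb E\,D(q_{k,t}\|p_k)\le nf. \tag{4}$$

Condition on $(M,T,\xi^{t-1})$ and drop the index $t$. The common quantile gives

$$\Pr(g\ge\gamma_i)=\max_kq_k(h\ge\gamma_i).$$

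Let $k(i)$ attain this maximum. Write $\log(1+hP)=\sum_ia_i\mathbf 1\{h\ge\gamma_i\}$ on $\mathcal H$, with $a_i\ge0$, and define

$$\psi_k(h)=\sum_{i:\,k(i)=k}a_i\mathbf 1\{h\ge\gamma_i\}.$$

These functions are nondecreasing and sum to $\log(1+hP)$. Also, $\mathbb E\log(1+gP)=\sum_k\mathbb E_{q_k}\psi_k$.

For $\alpha>0$, the Gibbs variational inequality and stochastic dominance give

$$\alpha\,\mathbb E_{q_k}\psi_k\le D(q_k\|p_k)+\log\mathbb E_{p_k}e^{\alpha\psi_k}\le D(q_k\|p_k)+\log\mathbb E_pe^{\alpha\psi_k}.$$

Nondecreasing functions of one real random variable are nonnegatively correlated. Applying this repeatedly,

$$\prod_k\mathbb E_pe^{\alpha\psi_k}\le\mathbb E_p(1+hP)^\alpha .$$

Sum over $k$, average over $t$, and use (3) and (4). In the limit,

$$\sum_sR_s\le\inf_{\alpha>0}\frac{f+\log\mathbb E_p(1+hP)^\alpha}{\alpha}=\Gamma_P(f). \tag{5}$$

The equality is Lagrange duality for the program defining $\Gamma_P(f)$, in which $q=p$ is strictly feasible. The last claim of (a) follows from $\log(1+hP)\le\log h+\log(P+1/\gamma_1)$. ∎

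### B. Proof of Theorem 1(b)

Put $\theta=\Gamma(f)-\varepsilon/4$. Mixing a maximizer for $\Gamma(f)$ with a little of $p$ gives a law $q$ with $D(q\|p)<f$ and $\mathbb E_q\log h>\theta$. By the method of types,

$$\beta_B:=\Pr\nolimits_p\Big(\frac1B\sum_{t=1}^B\log h_t\ge\theta\Big)\ge e^{-BD(q\|p)-o(B)} .$$

Let $U=\lfloor e^{Bf}\rfloor$. Then $U\beta_B\to\infty$, so we can fix $B$ with

$$(1-\beta_B)^U\,|\theta-\log\gamma_1|\le\varepsilon/4 .$$

Fix a constant $P'$ so large that $\rho:=\log P'+\theta>0$ and $\log(1+1/(\gamma_1P'))\le\varepsilon/4$. Choose $L>\max\{U,\log P'+\Gamma(f)\}$. Then $L>\rho$, and the hypotheses on the rates force $P>P'$.

Apply the first-ACK rule to $U$ of the specified users. Each has $J_k\ge\rho$ with probability at least $\beta_B$, independently of the others. In every frame, $J_k\ge\log P'+\log\gamma_1$. By the law of large numbers, the rule has credits with

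$$\sum_sr_s=\mathbb E\min\{J_{\rm owner},\rho\}\ge\log P'+\theta-\varepsilon/4 .$$

Moreover,

$$C_0\ge\log\frac{1+\gamma_1P}{1+\gamma_1P'}\ge\log P-\log P'-\varepsilon/4 .$$

Hence $C_0+\sum_sr_s\ge\log P+\Gamma(f)-3\varepsilon/4$, and Lemma 1 applies. ∎

### C. Proof of Corollary 1

The upper bound is (3) with the true gains. For the lower bound, take $B=1$, a constant $P'$, and $\rho=\log(1+\gamma_\ell P')$. All users report their gains, and the strongest owns the frame. For large $P$, Lemma 1 gives

$$\lambda^*\ge\log P+\mathbb E\max_k\log h_k-\log\big(1+1/(\gamma_1P')\big).$$

Let $P\to\infty$ and then $P'\to\infty$. ∎

## Appendix D: Proofs of Theorem 2 and Corollary 2

Delete from $\mathcal H$ any gain of probability zero.

### A. Proof of Theorem 2(a)

Assume $R_2\le R_1$. Choose one user of each flow, and call them users 1 and 2. All users may still send feedback. Let $O_{k,t}=(h_{k,t},\tilde Y_{k,t})$, where $\tilde Y_k=Y[h_k]$ and the two new noises are independent. We repeatedly use the fact that conditioning on an extra variable changes a mutual information by at most that variable's entropy.

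**Step 1: Reduction to single slots.** Lemma 3, the independence of the messages, and $H(T)=o(nK)$ give

$$nK(R_1+R_2)\le I(M_1;O_1^n\mid T)+I(M_2;O_2^n\mid M_1,T)+o(nK).$$

Since $I(M;O_1^n\mid T)\le n\log\ell+nKC$, it follows that

$$R_1+R_2\le C+\frac{A}{nK}+o(1), \tag{6}$$

where

$$A=I(M_2;O_2^n\mid M_1,T)-I(M_2;O_1^n\mid M_1,T).$$

Replace the observations of user 2 by those of user 1, one slot at a time. With $S_t=(M_1,T,O_1^{t-1},O_{2,t+1}^n)$, this gives

$$A=\sum_tA_t,\qquad A_t=I(M_2;O_{2,t}\mid S_t)-I(M_2;O_{1,t}\mid S_t).$$

Fix $t$, and write $X=X_t$, $S=S_t$ and $W=(M_1,O_1^{t-1})$. The input $X$ is a function of $(M_2,S)$. Therefore

$$A_t=I(X;\tilde Y_{2,t}\mid S,h_{2,t})-I(X;\tilde Y_{1,t}\mid S,h_{1,t})+O(1). \tag{7}$$

All error terms for a single slot are uniform in $t$ and $n$.

**Step 2: Conditional gain laws.** Let $q_k$ be the law of $h_{k,t}$ given $(M_2,S)$. By Lemma 2,

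$$q_1=\mathrm{law}(h_{1,t}\mid M,T,h_1^{t-1}),\qquad q_2=\mathrm{law}(h_{2,t}\mid M,T,h_{2,t+1}^n).$$

Put $f_t=\mathbb ED(q_1\|p)+\m
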